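# Exact Threshold Conditions and Logarithmic-Time Coordination for Distributed Restarting with Consistent Tie-Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

The accelerated optimization algorithm HARDD of Ochoa, Poveda, Uribe and Quijano coordinates the restarts of $n$ nodes by instantaneous pulses, using thresholds below $1/n$. We ask which thresholds actually work on a given connected undirected graph, and how fast. We consider solutions in which nodes with equal thresholds resolve simultaneous ties alike. This covers almost every initial condition, and every solution when the thresholds are distinct. All such solutions synchronize if and only if the graph has no static obstruction, which we call a lock. For distinct thresholds, and under the remaining assumptions of HARDD, the same condition characterizes global stability of the algorithm. We also give thresholds, depending only on each node's own degree, under which these solutions synchronize within $1+\log_2(3n)$ restarting periods. Explicit trees show that the logarithm is unavoidable for a fixed common threshold, and that the restriction on ties cannot be dropped.

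## I. Introduction

We consider $n\ge2$ agents that communicate over a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ and seek the solution $z^*$ of

$$\min_{z\in\mathbb R^p}\ \sum_{i=1}^n f_i(z). \tag{1}$$

The Hybrid Accelerated Restarting Distributed Dynamics (HARDD) of [1] solve (1) by a dual flow with momentum. Each node restarts when its timer expires, and sends a pulse to its neighbors. A neighbor whose timer exceeds a threshold restarts as well and relays the pulse. A neighbor whose timer is below its threshold resets that timer silently.

This rule originates in [2], [3], and related coordination mechanisms are used for Nash equilibrium seeking [4] and concurrent learning [5]. The guarantee in [1] requires every threshold to be below the fraction $1/n$ of the period, so each node needs a bound on the size of the network. Javed, Poveda and Chen identified this scalability problem. They obtained size-independent tunings by restricting the class of digraphs or by randomizing the pulses [6], [7].

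In the wider literature on pulse-coupled oscillators, Núñez, Wang and Doyle showed that global synchronization is achievable on connected undirected graphs [8]. For a different, inhibitory coupling, Lyu proved a sharp degree condition on trees, with synchronization time linear in the diameter [9]. His obstruction is a star whose center is pulsed too often to fire. We therefore claim no novelty for the idea that degrees matter. To our knowledge, however, the following question has not been addressed: *for a given graph, exactly which thresholds coordinate the restarts, and how long does coordination take?*

Our answer concerns *consistent* solutions, defined by a condition on ties in Section III-A. The contributions are as follows.

1. We give a necessary and sufficient condition for all consistent solutions to synchronize, for arbitrary thresholds on any connected undirected graph. For distinct thresholds, and under the other hypotheses of [1], it also characterizes global stability of HARDD.
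2. We give a tuning that uses only the node's own degree and synchronizes consistent solutions in $O(\log n)$ periods on every such graph.
3. For a common threshold and maximum degree $d\ge5$, we show that the worst-case time over consistent solutions is logarithmic in $n$ below $1/(2d-1)$, linear between $1/(2d-4)$ and $1/d$, and infinite from $1/d$ on.

As in [1], clocks have equal rates and pulses are instantaneous. This is why the time can be shorter than the diameter.

Section II recalls the algorithm and Section III states the results. Section IV constructs the extremal examples, Section V contains the remaining proofs, and Section VI concludes.

*Notation:* The degree of node $i$ is $d_i$, and $\alpha_i\le d_i$ is the largest number of pairwise non-adjacent neighbors of $i$. The graph Laplacian is $\mathcal L$, and $\mathbf L:=\mathcal L\otimes I_p$. The diagonal matrix with diagonal $v$ is $\mathbf D(v)$, and $\mathbf 1_n$ is the vector of ones.

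## II. Preliminaries

We use the hybrid systems framework of [10], including its notions of well-posedness and uniform global asymptotic stability (UGAS). We need one general fact.

**Lemma 2.1** ([10, Prop. 7.5 and Thm. 7.12]). *For a well-posed hybrid system, a compact set that is strongly forward invariant and uniformly attractive from every compact set of initial conditions is UGAS.*

Let $F(\mathbf z):=\sum_i f_i(z_i)$, and define

$$h(\mathbf u):=\arg\max_{\mathbf z}\{\langle \mathbf u,\mathbf z\rangle-F(\mathbf z)\},\qquad \phi(\mathbf x):=\max_{\mathbf z}\{\langle \mathbf{Lx},\mathbf z\rangle-F(\mathbf z)\}.$$

HARDD has parameters $\gamma,T_r,\Delta T>0$ and $q\in\{0,1\}$. Its states are $\mathbf x\in\mathbb R^{np}$, $\mathbf y\in\ker(\mathbf L)^\perp$ and $\boldsymbol\tau\in[T_r,T_r+\Delta T]^n$, and its output is $\mathbf z=h(\mathbf{Lx})$. It flows according to

$$\dot{\mathbf x}=2\mathbf D(\boldsymbol\tau\otimes\mathbf 1_p)^{-1}(\mathbf y-\mathbf x),\qquad \dot{\mathbf y}=-2\gamma\mathbf L\mathbf D(\boldsymbol\tau\otimes\mathbf 1_p)\mathbf z,\qquad \dot{\boldsymbol\tau}=\tfrac12\mathbf 1_n. \tag{2}$$

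We normalize the timers, and the thresholds $r_i$ of [1], as

$$\theta_i:=(\tau_i-T_r)/\Delta T\in[0,1],\qquad \rho_i:=(r_i-T_r)/\Delta T\in(0,1).$$

From now on, time is measured in periods of length $2\Delta T$. This multiplies the right-hand sides of (2) by $2\Delta T$, so that $\dot\theta_i=1$.

A node $i$ with $\theta_i=1$ *fires*. It sets $\theta_i^+=0$ and $x_i^+=(1-q)x_i+qy_i$, and each neighbor $j$ updates

$$\theta_j^+\in\begin{cases}\{0\}&\theta_j<\rho_j,\\ \{0,1\}&\theta_j=\rho_j,\\ \{1\}&\theta_j>\rho_j.\end{cases} \tag{3}$$

Nodes whose timers equal $1$ fire one at a time, in any order. The resulting hybrid system is well-posed [1].

Let $\mathcal A_\tau$ be the set of timer states with $\boldsymbol\theta\in[0,1]\mathbf 1_n\cup\{0,1\}^n$. This set is strongly forward invariant. The *synchronization time* $T_s\in[0,\infty]$ of a solution is the first time at which its timers enter $\mathcal A_\tau$. Let $\mathcal A$ be the set of states whose timers lie in $\mathcal A_\tau$ and for which $\mathbf x=\mathbf y$ minimizes $\phi$.

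**Assumption 2.1.** The $f_i$ are $\mathcal C^1$ and $\mu$-strongly convex, and the sublevel sets of $\phi$ in $\ker(\mathbf L)^\perp$ are bounded. If $q=1$, then $\nabla F$ is $\bar L$-Lipschitz and the following hold, where $\kappa:=\bar L\lambda_{\max}(\mathcal L^2)/(\mu\lambda^+_{\min}(\mathcal L^2))$ and $\lambda^+_{\min}$ is the smallest positive eigenvalue:

**(C.1)** $\quad T_r<\frac12\sqrt{\mu/(\gamma\lambda_{\max}(\mathcal L^2))}$,

**(C.2)** $\quad \Delta T>(\sqrt{2\kappa}-1)T_r$.

**Theorem 2.2** ([1, Thm. 3.2]). *Under Assumption 2.1, the set $\mathcal A$ is UGAS provided that*

**(C.3)** $\quad\rho_i<1/n$ for all $i\in\mathcal V$.

The timers evolve independently of $(\mathbf x,\mathbf y)$, so our results on timers do not use Assumption 2.1.

## III. Distributed Restarting with Arbitrary Thresholds

### A. Events and Consistent Solutions

An *event* consists of all the jumps that occur at one time. The *age* $a_i$ of node $i$ at an event is its timer before the first of these jumps. A node is *muted* if it receives a pulse but does not fire. It is *reset* if it fires or is muted.

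Rule (3) fixes the values $0$ and $1$. Hence the first pulse that a node of age less than one receives decides whether it fires. This gives two facts.

- **(E.1)** In an event, each node fires at most once. The firing nodes and their neighbors end with timer $0$, and all other timers are unchanged.
- **(E.2)** Firing nodes have $a_i\ge\rho_i$, and muted nodes have $a_i\le\rho_i$. Every node of age $1$ fires, and every firing node is joined to a node of age $1$ by a path of firing nodes.

By induction over events, $\theta_i(t)-t$ is always congruent modulo $1$ to one of the initial timers. Every event time is therefore congruent to some $-\theta_k(0)$. Thus there are at most $n$ events per period, and maximal solutions exist for all $t\ge0$. We consider only maximal solutions.

**Definition 3.1.** A solution is *consistent* if it has no event in which a node $b$ fires and a node $u$ is muted while $a_b=\rho_b=\rho_u=a_u$.

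Consistency holds in each of the following situations.

- The thresholds are pairwise distinct.
- All nodes implement (3) with the same comparison, either $\theta_j>\rho_j$ or $\theta_j\ge\rho_j$.
- The initial timers lie outside a finite union of hyperplanes. Indeed, a tie $a_i=\rho_i$ requires $\theta_l(0)-\theta_k(0)\equiv\rho_i\pmod 1$ for some $k\ne l$.

### B. Locks and Threshold Classes

**Definition 3.2.** A *lock* is a nonempty set $S\subsetneq\mathcal V$, together with a number $\varphi_K$ for each connected component $K$ of $\mathcal G-S$, such that for every $i\in S$ the set

$$\Phi_i:=\bigcup_{K\text{ adjacent to }i}(\varphi_K+\mathbb Z)$$

is nonempty and its consecutive points are at most $\rho_i$ apart.

Let $\rho^{(1)}<\dots<\rho^{(k)}$ be the distinct threshold values, and put $\rho^{(k+1)}:=1$. Let $\mathcal V_\ell$ be the class of nodes with threshold $\rho^{(\ell)}$, and set

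$$M:=\prod_{\ell=1}^k(|\mathcal V_\ell|+1)-1.$$

Then $M<2^n$ always, and $M=n$ for a common threshold.

Let $\beta_i$ be the number of neighbors of $i$ with threshold larger than $\rho_i$, plus the largest number of pairwise non-adjacent nodes among its other neighbors. Then $1\le\beta_i\le d_i$, and $\beta_i=\alpha_i$ for a common threshold. Define

$$\omega_\ell:=\Big(2\max_{i\in\mathcal V_\ell}\beta_i-1\Big)\rho^{(\ell)}.$$

### C. Main Results

We consider two replacements for (C.3):

**(C.4)** There is no lock.

**(C.5)** $\quad\omega_\ell<\rho^{(\ell+1)}$ for $\ell=1,\dots,k$.

**Theorem 3.1.** *For every connected undirected graph and all thresholds in $(0,1)$, the following hold.*

- **(P.1)** *The timers of every consistent solution are eventually periodic with period one.*
- **(P.2)** *Every consistent solution synchronizes if and only if (C.4) holds. In that case $T_s\le2M$.*
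- **(P.3)** *Under (C.5), every consistent solution satisfies*
$$T_s\le1+(\omega_1+\dots+\omega_k)\log_2(3n).$$

*If Assumption 2.1 also holds, then:*

- **(P.4)** *Under (C.4), every consistent solution coincides after time $T_s$ with a solution of HARDD tuned by (C.3), and $\mathbf z\to\mathbf 1_n\otimes z^*$. For pairwise distinct thresholds, $\mathcal A$ is UGAS if and only if (C.4) holds.*
- **(P.5)** *If (C.4) fails and $z^*\neq0$, there is a consistent timer solution along which $\mathbf z\not\to\mathbf 1_n\otimes z^*$, whatever the initial $(\mathbf x,\mathbf y)$.*

By (P.4), the convergence rates of [1] apply from time $T_s$ on. By (P.5), a lock defeats the optimization as well as the synchronization. Both new conditions can be met using local information.

**Corollary 3.2.**

*(a) Condition (C.4) holds if $\rho_i<1/\alpha_i$ for all $i$. On a tree, it holds if and only if $\rho_i<1/d_i$ for all $i$.*

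*(b) Fix $\varepsilon\in(0,1]$. Let $w_i$ be the first term of the sequence of repeated squares $2,4,16,256,\dots$ that is at least $2d_i$, and set $\rho_i:=\varepsilon/w_i^2$. Then, on every connected undirected graph, every consistent solution satisfies*

$$T_s\le1+\varepsilon\log_2(3n).$$

The thresholds in (b) exceed $\varepsilon/(2d_i)^4$. Some networks need no degree information at all. A unit disk graph has $\alpha_i\le5$, because among any six neighbors two subtend an angle of at most $60^\circ$ and are therefore adjacent. On such graphs, (C.4) holds for all thresholds below $1/5$, and (C.5) holds for a common threshold below $1/9$.

For the last result, let $W(n,d,\bar\rho)$ be the supremum of $T_s$ over consistent solutions on connected graphs with at most $n$ nodes, maximum degree at most $d$, and common threshold $\bar\rho$.

**Theorem 3.3.** *Let $d\ge3$ and $n\ge\max\{17,d+1\}$.*

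*(a) If $\bar\rho<\frac1{2d-1}$, then $\ \bar\rho\log_2(n/9)\le W\le1+(2d-1)\bar\rho\log_2(3n)$.*

*(b) If $d\ge5$ and $\frac1{2d-4}<\bar\rho<\frac1d$, then $\ \frac1{d-2}\lfloor\frac n{d+1}\rfloor\le W\le2n$.*

*(c) If $\bar\rho\ge\frac1d$, then $W=\infty$.*

**Remark 3.1.** For fixed $d$, part (a) shows that a common threshold of order $1/\log n$ suffices to synchronize consistent solutions within two periods, and that this order cannot be improved. Condition (C.3) asks for order $1/n$.

## IV. Extremal Examples

The examples use the following *splitting* operation. A node that is never muted may be replaced by a path of copies, each with the same threshold and initial timer, and each inheriting one of the node's edges. All copies fire whenever the original fired, and none receives a pulse at any other time. The rest of the solution is therefore unchanged, and the copies have degree at most three.

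### A. Logarithmic Time

Let all thresholds equal $\bar\rho<1/5$. Put $m:=\lfloor1/\bar\rho\rfloor+1\ge6$ and $\sigma:=1/m$, so that $\sigma<\bar\rho<2\sigma$. Call the time $j\sigma$ *step $j$*.

We construct rooted trees $B_k$ with initial timers that have the following property. Up to step $k$, the root fires exactly at the positive steps $j\equiv k\pmod2$ and is never muted. At the end of step $k$, all timers are zero.

The trees $B_0,B_1,B_2$ are single nodes with initial timers $0$, $1-\sigma$ and $1-2\sigma$. For $k\ge3$, take disjoint copies of $B_{k-2}$ and $B_{k-3}$. Join their roots to a new node $g$ with initial timer $0$, and attach to $g$ a leaf with initial timer $(-k\sigma)\bmod1$. The root of $B_k$ is the root of $B_{k-2}$.

Until $g$ fires, its three branches evolve independently. The two roots pulse $g$ at each of the steps $1,\dots,k-2$, and $g$ is muted each time because its age is $\sigma$. No pulse arrives at step $k-1$. At step $k$ the leaf fires. At that moment $g$ and all nodes of $B_{k-2}$ have age $2\sigma$, and all nodes of $B_{k-3}$ have age $3\sigma$, so every node fires.

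This proves the property and shows that $T_s=k\sigma>k\bar\rho/2$ for $k\ge3$. No ties occur, since all ages are multiples of $\sigma$.

The sizes satisfy $N_k+2=(N_{k-2}+2)+(N_{k-3}+2)$, so $N_k+2\le3\cdot2^{k/2}$ by induction. Only roots of the constituent trees can have degree above three, and these are never muted. Splitting them gives a tree of maximum degree three with fewer than $2N_k<6\cdot2^{k/2}$ nodes. Taking $k=\lfloor2\log_2(n/6)\rfloor\ge3$ proves the lower bound in Theorem 3.3(a).

### B. Linear Time

In the setting of Theorem 3.3(b), put $m:=d-2$ and $N:=\lfloor n/(d+1)\rfloor$. Then $1/(2m)<\bar\rho<1/m$. Choose $\delta>0$ with

$$(N+1)\delta<\min\{2\bar\rho-1/m,\ 1/m-\bar\rho\},$$

and define

$$t_k:=k(1/m+\delta),\qquad s_{k,i}:=t_k-\bar\rho-\delta/2-i/m\quad(i\in\mathbb Z).$$

Join a hub to nodes $g_1,\dots,g_N$, and give all of them initial timer $0$. Attach $m+1$ leaves to each $g_k$. Initialize these so that, while undisturbed, one fires at the positive times in $t_k+\mathbb Z$, and the other $m$ together fire at the positive times $s_{k,i}$.

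We verify the following solution on $[0,t_N]$. The hub fires exactly at $t_1,\dots,t_N$. Node $g_k$ is muted by every pulse before $t_k$, and fires together with its leaves at $t_k,\dots,t_N$.

For $0\le i<k$,

$$s_{k,i}-t_{k-i-1}=\tfrac1m-\bar\rho+(i+\tfrac12)\delta,\qquad t_{k-i}-s_{k,i}=\bar\rho-(i-\tfrac12)\delta.$$

All these gaps lie in $(0,\bar\rho)$, except for $t_k-s_{k,0}=\bar\rho+\delta/2$. Hence $g_k$ is muted by every pulse up to time $s_{k,0}$. Since $s_{k,-1}>t_k$ and $t_k-1<s_{k,0}$, it receives no pulse in $(s_{k,0},t_k)$. It therefore fires when its leaf fires at $t_k$.

The other leaves of $g_k$ are at least as old as $g_k$, so they fire too. The hub, the earlier nodes $g_l$ and their leaves have age $1/m+\delta\in(\bar\rho,1)$, and they also fire.

This solution has no ties, and $T_s=t_N>N/m$. Splitting the hub gives a tree with $N(d+1)\le n$ nodes and maximum degree $d$. This proves the lower bound in Theorem 3.3(b).

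### C. Ties and Nearly Equal Thresholds

Take a path of $m\ge4$ nodes, called the spine. Attach a node $g_k$ to the $k$th spine node, and a leaf $e_k$ to $g_k$. This tree has $n=3m$ nodes and maximum degree three. Start the spine and all the $g_k$ at timer $0$.

*Consistency is needed.* Give every node the threshold $1/m$, so that there is no lock by Corollary 3.2(a). Let $e_k$ fire at the positive times in $k/m+\mathbb Z$. At each such time, the spine and all the $g_l$ have age exactly $1/m$. Resolve the ties so that $g_k$ and the spine fire while the other $g_l$ are muted. The other leaves are undisturbed, so this inconsistent solution never synchronizes. In particular, if arbitrary ties are allowed, the bound $1/n$ in (C.3) cannot be raised above $3/n$, even on these trees.

*Some separation of the thresholds is needed in (P.3).* Choose distinct thresholds in an arbitrarily short interval $(\bar\rho,\bar\rho+\eta)\subset(0,1)$. Give the largest ones to $g_1,\dots,g_m$, in increasing order. Put $t_0=0$ and choose

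$$t_k-t_{k-1}\in(\rho_{g_k},\rho_{g_{k+1}}),\qquad \rho_{g_{m+1}}:=1.$$

Initialize $e_k$ so that, while undisturbed, it fires at the positive times in $t_k+\mathbb Z$. Every pulse that $g_k$ receives before $t_k$ arrives by time $t_{k-1}$, at an age below $\rho_{g_k}$. At $t_k$, the spine and $g_1,\dots,g_k$ fire, together with $e_1,\dots,e_k$, and the other $g_l$ are muted. Thus $T_s=t_m>n\bar\rho/3$.

## V. Analysis

Call a node *open* if its most recent reset was a firing, and *closed* otherwise. Initially every node is closed. At an event, these words refer to the status just before the event. A closed node *opens* when it fires, and an open node *closes* when it is muted.

When an open node last fired, all its neighbors were reset. Therefore:

**(O)** An open node is at least as old as each of its neighbors.

The analysis rests on the following lemma.

**Lemma 5.1.** *Suppose that an open node $u$ is reset at age $a_u<1$. Then some node $b$ opens in the same event, and there is a path from $u$ to $b$ whose nodes other than $u$ all fire and have age at most $a_u$. If $u$ closes and the solution is consistent, then $a_b\le\rho_u$ and $\rho_b<\rho_u$.*

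*Proof:* By (E.2), there is a path $u=v_0,v_1,\dots,v_m$ such that $v_1,\dots,v_m$ fire and $a_{v_m}=1$. Let $l$ be the first index with $a_{v_{l+1}}>a_u$, and put $b:=v_l$. Then $b$ has a strictly older neighbor, so it is closed by (O). Hence $b\ne u$, and $b$ fires and opens.

If $u$ is muted, then $\rho_b\le a_b\le a_u\le\rho_u$. Equality throughout would violate consistency, so $\rho_b<\rho_u$. ∎

### A. Proof of Theorem 3.1

The proof has six steps.

**Step 1: Finitely Many Changes of Status**

Fix a consistent solution, and let $c_\ell$ be the number of closed nodes in $\mathcal V_\ell$. Consider an event at which some status changes, and let $\ell$ be the lowest class in which one does. By Lemma 5.1, no node of $\mathcal V_\ell$ closes, so $c_\ell$ decreases.

Thus $(c_1,\dots,c_k)$ decreases lexicographically at every such event. This vector takes at most $M+1$ values, so at most $M$ events change a status.

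**Step 2: Locks Are the Only Obstruction**

Suppose that no status changes during $(s,s+2]$, and let $S$ be the set of closed nodes on this interval. If $S$ is empty, then (O) and connectedness show that all timers are equal, so $T_s\le s$.

Suppose that $S$ is nonempty. By Lemma 5.1, open nodes are reset only at age $1$. By (O), adjacent open nodes have equal timers. So on this interval each component $K$ of $\mathcal G-S$ fires exactly at the times in some set $\varphi_K+\mathbb Z$.

A node $i\in S$ does not fire, so it is muted at some time $t_0\in(s,s+1]$. Its muting times in $[t_0,t_0+1]$ are exactly the points of $\Phi_i$ in that interval. By (E.2), consecutive ones are at most $\rho_i$ apart. Hence $S$ is a lock.

Applying this description after the last change of status proves (P.1).

Now assume (C.4). The first event occurs by time $1$ and changes a status. As long as a closed node remains, another change follows within two periods. By Step 1, $T_s\le1+2(M-1)\le2M$.

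Conversely, take a lock, and shift time so that no $\varphi_K$ is an integer. For $i\in K$, let $\theta_i(t)$ be the time elapsed since the latest point of $\varphi_K+\mathbb Z$. For $i\in S$, let it be the time elapsed since the latest point of $\Phi_i$. This defines a periodic solution in which each $K$ fires at age $1$ and every pulse to $S$ mutes its recipient.

The solution is consistent, because nodes fire only at age $1$. It never synchronizes, because the nodes of $S$ never fire. This proves (P.2).

**Step 3: Nested Bursts**

Assume (C.5) and fix a consistent solution. Put $T_0:=0$ and $T_\ell:=T_{\ell-1}+\omega_\ell\log_2(3n)$. In this step and the next, we prove by induction on $\ell$ that

$$\text{no node of }\mathcal V_1\cup\dots\cup\mathcal V_\ell\text{ is muted at a time }t>T_\ell. \tag{4}$$

Assume (4) for $\ell-1$, which is vacuous when $\ell=1$. Write

$$\bar\rho:=\rho^{(\ell)},\qquad \beta:=\max_{i\in\mathcal V_\ell}\beta_i,\qquad \omega:=(2\beta-1)\bar\rho<1,\qquad s_0:=T_{\ell-1}+\bar\rho.$$

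Call a node *low* if its threshold is at most $\bar\rho$, and *high* otherwise. By (C.5), high nodes fire only at ages greater than $\omega$. We establish three facts.

*(i) No low node closes after time $s_0$.*

If one closes at $t>s_0$, Lemma 5.1 gives a closed node $b$ with $\rho_b<\bar\rho$ and $a_b\le\bar\rho$. Since $t-a_b>T_{\ell-1}\ge0$, node $b$ was last reset at time $t-a_b$. As $b$ is closed, that reset was a muting. This contradicts the induction hypothesis.

A *burst* at time $t>s_0$ is a connected component of the subgraph induced by the low nodes that fire at $t$.

*(ii) If $Q'$ and $Q$ are bursts at times $s<t$, then either $Q'\subseteq Q$, or they are disjoint and non-adjacent.*

By (i), the nodes of $Q'$ are open at $t$ and cannot be muted. If $Q'$ meets or is adjacent to $Q$, the firing at time $t$ therefore spreads through the connected set $Q'$.

For a node $b$, let $U(b,t)$ be the union of $\{b\}$ and all bursts at times in $(s_0,t]$ that contain a neighbor of $b$.

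*(iii) Let $Q'\subseteq Q$ be bursts at times $s<t$, with $t-s\le\omega$. Then $Q$ contains a node $b'\in\mathcal V_\ell$ whose last reset before $t$ was a muting at a time $t'\in[s,t)$. Moreover, $U(b',t')\subseteq Q$.*

Any $u\in Q'$ is open at $t$ and fires at age at most $t-s\le\omega$. Let $b'$ be the node given by Lemma 5.1. The path from $u$ to $b'$ consists of firing nodes of age at most $\omega$. These nodes are low, so $b'\in Q$.

Since $b'$ is closed and has age at most $t-s$, its last reset was a muting at a time $t'\in[s,t)$. The induction hypothesis then forces $b'\in\mathcal V_\ell$. Finally, every burst in the definition of $U(b',t')$ is earlier than $Q$ and meets or is adjacent to it. By (ii), it lies in $Q$.

**Step 4: Doubling**

We show that, for every integer $m\ge0$,

$$b\in\mathcal V_\ell\text{ is muted at }t>s_0+m\omega\quad\Longrightarrow\quad|U(b,t)|\ge2^{m+1}-1. \tag{5}$$

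The counting resembles the doubling of merging components in Borůvka's spanning tree algorithm. The task here is to find two disjoint components.

The case $m=0$ is trivial, so let $m\ge1$. By (i), node $b$ has not fired in $(s_0,t]$, and all its resets there are mutings. The first occurs by time $s_0+\bar\rho$, and consecutive ones are at most $\bar\rho$ apart. Since $t>s_0+(2\beta-1)\bar\rho$, there are at least $2\beta$ of them. Let the last $2\beta$ be

$$t_1<\dots<t_{2\beta}=t,\qquad t-t_1\le\omega.$$

Choose a neighbor $v_j$ of $b$ that fires at $t_j$. If $v_j$ is low, let $Q_j$ be its burst. Call the index $j$ *repeated* if $v_j$ is low and $Q_i\subseteq Q_j$ for some $i<j$ with $v_i$ low. Call $j$ *fresh* otherwise.

*At most $\beta$ indices are fresh.* A high neighbor fires at most once in $[t_1,t]$. By (ii), the low nodes $v_j$ with fresh indices are distinct and pairwise non-adjacent. So the number of fresh indices is at most $\beta_b\le\beta$.

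*The inclusion $Q_j\subseteq Q_{j+1}$ never holds.* Otherwise (iii) gives a node $b'\in\mathcal V_\ell$ that fires at $t_{j+1}$, and at that event

$$\bar\rho\le a_{b'}\le t_{j+1}-t_j=a_b\le\bar\rho.$$

Since $b$ is muted in the same event, this violates consistency.

In particular, indices $1$ and $2$ are fresh, which forces $\beta\ge2$. The other indices form the $\beta-1$ pairs $(3,4),\dots,(2\beta-1,2\beta)$, and at most $\beta-2$ of these indices are fresh. Hence some pair $j,j+1$ consists of two repeated indices.

By (ii), the bursts $Q_j$ and $Q_{j+1}$ are disjoint. Both lie in $U(b,t)\setminus\{b\}$. By (iii), each contains a set $U(b',t')$, where $b'\in\mathcal V_\ell$ is muted at a time

$$t'\ge t_1>s_0+(m-1)\omega.$$

Induction on $m$ gives $|U(b,t)|\ge1+2(2^m-1)$, which is (5).

Now let a node of $\mathcal V_\ell$ be muted at $t>s_0$. Applying (5) with $m=\lceil(t-s_0)/\omega\rceil-1$ gives $n+1\ge2^{(t-s_0)/\omega}$. Since $\bar\rho\le\omega$ and $n\ge2$,

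$$t\le T_{\ell-1}+\omega\log_2(2n+2)\le T_\ell.$$

This proves (4). Finally, some event occurs in $(T_k,T_k+1]$, and it mutes no node. By connectedness every node fires in it, which proves (P.3).

**Step 5: Convergence of the Algorithm**

In $\mathcal A_\tau$, jumps occur only when all normalized timers equal $0$ or $1$. There, rule (3) does not depend on the thresholds. So once its timers enter $\mathcal A_\tau$, a solution is also a solution of HARDD with any fixed thresholds satisfying (C.3). By Theorem 2.2, it converges to $\mathcal A$.

On $\mathcal A$ we have $\mathbf{Lz}=\nabla\phi(\mathbf x)=0$ and $\nabla F(\mathbf z)=\mathbf{Lx}$. These are the optimality conditions for (1). Since $h$ is Lipschitz, $\mathbf z\to\mathbf 1_n\otimes z^*$.

Suppose that the thresholds are distinct and (C.4) holds. Then every solution is consistent, so it synchronizes by time $2M$, after a uniformly bounded number of jumps. The flow and jump maps have linear growth. Solutions from a compact set therefore stay in a compact set until they synchronize, and Theorem 2.2 gives uniform attractivity of $\mathcal A$.

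The set $\mathcal A$ is strongly forward invariant, because $\mathbf x$ and $\mathbf y$ are constant along solutions that start in it. Lemma 2.1 now gives UGAS. If (C.4) fails, the periodic solution of Step 2 does not approach $\mathcal A_\tau$, so $\mathcal A$ is not UGAS. This proves (P.4).

**Step 6: A Lock Prevents Convergence**

Use the periodic timer solution of Step 2, and let $\bar{\boldsymbol\theta}$ be its mean over one period. Then $\bar\theta_i=1/2$ for $i\notin S$, while $\bar\theta_i\le\rho_i/2<1/2$ for $i\in S$. Hence $\mathcal L\bar{\boldsymbol\theta}\ne0$.

Suppose that $\mathbf z\to\mathbf 1_n\otimes z^*$. The state $\mathbf y$ does not jump, so averaging (2) gives

$$\frac{\mathbf y(t)}t\to\mathbf v:=-4\gamma\,\Delta T^2\,(\mathcal L\bar{\boldsymbol\theta})\otimes z^*\ne0.$$

The vector $\mathbf v$ lies in the range of the symmetric matrix $\mathbf L$, so $\mathbf{Lv}\ne0$.

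During flows, $e_i:=y_i-x_i$ satisfies $\dot e_i=\dot y_i-4\Delta T\,e_i/\tau_i$, where $\dot y_i$ is bounded and $\tau_i\le T_r+\Delta T$. Jumps do not increase $|e_i|$. Thus $\mathbf y-\mathbf x$ is bounded, and $\mathbf{Lx}(t)/t\to\mathbf{Lv}\neq0$. But $\mathbf{Lx}=\nabla F(\mathbf z)$ converges, which is a contradiction. This proves (P.5). ∎

### B. Proof of Corollary 3.2

(a) In a lock, each $i\in S$ is adjacent to at least $1/\rho_i$ components of $\mathcal G-S$. Neighbors of $i$ in different components are non-adjacent, so $\alpha_i\rho_i\ge1$.

On a tree, $\alpha_i=d_i$. If $\rho_i\ge1/d_i$, then $S=\{i\}$, with equally spaced phases on its $d_i$ branches, is a lock.

(b) The class with $w_i=w$ has

$$\omega_\ell\le(w-1)\varepsilon/w^2<\varepsilon/w<1.$$

Any larger threshold comes from a term $w'\le\sqrt w$, so it is at least $\varepsilon/w$. Thus (C.5) holds. Moreover,

$$\sum_\ell\omega_\ell<\varepsilon\left(\tfrac12+\tfrac14+\tfrac1{16}+\cdots\right)<\varepsilon,$$

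and (P.3) gives the bound. ∎

### C. Proof of Theorem 3.3

The lower bounds in (a) and (b) were proved in Section IV. The upper bound in (a) is (P.3) with $\omega_1\le(2d-1)\bar\rho<1$. The upper bound in (b) follows from Corollary 3.2(a) and (P.2), with $M=n$. For (c), the star with $d$ leaves has a lock by Corollary 3.2(a), and (P.2) applies. ∎

## VI. Conclusions

For consistent solutions on connected undirected graphs, the restarting rule of HARDD synchronizes from every initial state exactly when there is no lock. A tuning based on each node's degree achieves this in logarithmically many periods, with no change to the algorithm.

Two quantitative questions remain open. For a common threshold and maximum degree $d\ge5$, the worst-case time is not determined between $1/(2d-1)$ and $1/(2d-4)$. For arbitrary distinct thresholds without a lock, the worst case is at least linear in $n$, while our upper bound is exponential.
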